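# Adaptation to the Design Covariance in High-Dimensional Homogeneity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-sample sparse regression with Gaussian design, a $k$-sparse difference between the coefficient vectors can be detected at squared signal-to-noise ratio of order $k\log(p)/n$, whatever the covariance $\Sigma$ of the covariates. For particular covariances, a test that uses $\Sigma$ can do much better. We determine when this gain is available without knowing $\Sigma$, a question left open by Charbonnier, Verzelen and Villers even for one sample. Let $r^*(\Sigma)$ be the minimax separation radius when $\Sigma$ is known. We construct a single test, valid for every $\Sigma$, that attains the radius $(1+\varepsilon)r^*(\Sigma)$, with an additional type II error $\varepsilon$, whenever $r^*(\Sigma)^2k\log p$ is small. No eigenvalue or structural condition is placed on $\Sigma$. The threshold is sharp in order, and the transition is all-or-nothing: beyond it, there are covariances with a small radius $r^*$ over which no single test improves on the rate $k\log(p)/n$. In particular, the threshold for adaptation to all covariances at once is $k\log p\asymp\sqrt n$.

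## 1. Introduction

The optimality of a test in sparse regression is usually established by a lower bound for independent covariates. This says little about the strongly correlated designs met in applications such as genomics. Correlation reduces the number of essentially different alternatives, and it can lower the detection threshold by a polynomial factor. However, the covariance is unknown, and in general it cannot be estimated in operator norm when there are more covariates than observations.

Consider the two regression models
$$Y^{(i)}=X^{(i)}\beta^{(i)}+\epsilon^{(i)},\qquad i=1,2 .$$
The row vectors $X^{(i)}$ have distribution $\mathcal N(0_p,\Sigma)$, with $\Sigma$ positive definite. The noise $\epsilon^{(i)}\sim\mathcal N(0,\sigma_i^2)$ is independent of $X^{(i)}$, and $\sigma_i>0$ is unknown. We observe two independent samples of size $n$, one from each model, with $3\le n\le p$.

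Fix integers $1\le k\le s$. Throughout, each $\beta^{(i)}$ has at most $s$ non-zero entries and $\Delta=\beta^{(1)}-\beta^{(2)}$ has at most $k$. The hypotheses are
$$\mathcal H_0:\ \Delta=0,\qquad\qquad \mathcal H_1(r):\ d:=\frac{\|\Delta\|_\Sigma}{\sqrt{\sigma_1^2+\sigma_2^2}}\ge r ,$$
where $\|x\|_\Sigma^2=x^\top\Sigma x$.

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. A possibly randomized test $\Phi$ has *level $\alpha$ at $\Sigma$* if its rejection probability is at most $\alpha$ on $\mathcal H_0$ when the design covariance is $\Sigma$. Define
$$r_\delta(\Phi,\Sigma)=\inf\Big\{r>0:\ \sup_{\mathcal H_1(r)}\mathbb E_\Sigma[1-\Phi]\le\delta\Big\},\qquad r^*(\Sigma)=\inf_\Phi r_\delta(\Phi,\Sigma),$$
where the last infimum is over tests of level $\alpha$ at $\Sigma$. These tests may depend on $\Sigma$, so we call $r^*(\Sigma)$ the *oracle radius*.

Charbonnier, Verzelen and Villers [9] built a homogeneity test that reaches the rate $k\log(p)/n$ for every $\Sigma$ when $s\asymp k$. They showed that this rate is optimal at $\Sigma=I_p$. In a remark following their lower bound, they noted that other covariances might allow faster rates. They knew of no result on adaptation to the covariance, even for one sample. We therefore ask: *can one test, which does not know $\Sigma$, attain $r^*(\Sigma)$ for every $\Sigma$?*

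### 1.1. Connection with one-sample testing

Suppose that $2n$ observations of a single regression with $k$-sparse $\beta$ are used to test $\beta=0$. Changing the sign of the last $n$ responses gives the submodel $\beta^{(2)}=-\beta^{(1)}$, $\sigma_1=\sigma_2$, in which $d^2=2\|\beta\|_\Sigma^2/\sigma^2$.

Our upper bounds hold in the full model, and our lower bounds use only this submodel. All results therefore hold for the one-sample problem, with its own oracle radius. For the same reason they hold if $\sigma_1=\sigma_2$ is included in the null hypothesis, as in [9].

### 1.2. Related work

Detection rates and sharp boundaries for independent or weakly dependent covariates are obtained in [3, 16, 23]. Verzelen and Villers [23] also study particular dependent designs, including equicorrelated ones. For sequence models with structured correlation, see [14, 18]. Two-sample testing with dense coefficients is treated in [12]. Gaussian detection against a general set of alternatives is studied in [1, 2, 24], where the geometry of the set is known. In our problem that geometry is determined by the unknown $\Sigma$.

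Knowledge of $\Sigma$ is known to affect signal strength estimation [22], sparsity testing [8] and confidence intervals for one coefficient [7, 17]. In the last problem the threshold $k\log p\asymp\sqrt n$ also appears. These papers compare a known design with the worst case over a class of designs. We are not aware of an earlier result that matches the oracle radius of each covariance separately.

Several of our ingredients come from earlier work. Conditioning on a sufficient statistic is the classical route to similar tests [21]. For Gaussian covariates it underlies spherical tests [19] and conditional knockoffs [15]. Our concentration argument uses the Gaussian Brascamp–Lieb inequality [5, 10], in the spirit of the tail bound of [13]. We also use the standard cloning of a Gaussian observation (see, e.g., [6]). The lower bound perturbs the covariance along a hidden support, as in [7].

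### 1.3. Our contribution

The answer depends on the single quantity $r^*(\Sigma)^2\,k\log p$.

1. When this quantity is small, one test attains $r^*(\Sigma)$ up to a factor $1+\varepsilon$ (Theorem 4.1). The proof needs no formula for $r^*(\Sigma)$. It shows that an arbitrary test using $\Sigma$ can be matched by a conditional test that does not.
2. When this quantity is allowed to exceed a large constant, the whole gain can be lost (Theorem 4.3). The rate of [9] is then the best uniform guarantee, even over covariances whose oracle radius is polynomially smaller.
3. Under mild growth conditions, the smallest possible worst-case ratio between the squared radius of a test and $r^*(\Sigma)^2$ is of order
$$1\vee\Big(\frac{(k\log p)^2}{n}\wedge\sqrt k\,\log p\Big)$$
(Corollary 4.4).

Section 2 describes the test and Section 3 controls its level. Section 4 contains the main results, which are discussed in Section 5. Proofs are collected in Section 6.

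### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_0$ for the number of non-zero entries, and $\mathrm{TV}$ for total variation distance. The letter $Z$ denotes a standard Gaussian vector of the appropriate dimension, and $\nu f=\int f\,d\nu$. The normalized sparse directions form the set
$$T_\Sigma=\{\Sigma^{1/2}\beta:\ |\beta|_0\le k,\ \|\beta\|_\Sigma=1\}.$$
It is the union of the unit spheres of $\binom pk$ subspaces of dimension $k$.

## 2. Description of the testing strategy

Fix $0<\varepsilon<1-\alpha-\delta$ and put
$$\alpha'=\alpha(1-\varepsilon/8),\qquad\delta'=\delta+\varepsilon/2 .$$
Let $\eta>0$ be a small constant, specified in (3) below. Set $m=\lceil\eta n\rceil$ and $N=m+1$. Each sample is split into a pilot block of size $m$, a reference block of size $m$ and a main block of size $n'=n-2m$. From the reference blocks we keep only the $m\times p$ design matrix $\mathbf X'$ of the first sample.

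### 2.1. Pilot fit (Step 1)

On pilot block $i$, let $\widehat\beta^{(i)}$ be a least-squares estimator among $s$-sparse vectors, and let $m\widehat\sigma_i^2$ be its residual sum of squares. With $\mathbf X_{\rm pil}$ the design of the first pilot block, define
$$\widehat d=\frac{\|\mathbf X_{\rm pil}(\widehat\beta^{(1)}-\widehat\beta^{(2)})\|}{\sqrt{m(\widehat\sigma_1^2+\widehat\sigma_2^2)}} .$$
We reject at once if $\widehat d>6\eta$. This handles alternatives at a constant distance from the null.

### 2.2. Contrast vector (Step 2)

On the main blocks, form the residuals $\mathbf R^{(i)}=\mathbf Y^{(i)}-\mathbf X^{(i)}\widehat\beta^{(1)}$, using the same estimator for both samples. Put
$$V=\frac{\mathbf X^{(1)\top}\mathbf R^{(1)}-\mathbf X^{(2)\top}\mathbf R^{(2)}}{D},\qquad D^2=\|\mathbf R^{(1)}\|^2+\|\mathbf R^{(2)}\|^2 .$$

### 2.3. Conditional test (Step 3)

Stack $V^\top$ on top of $\mathbf X'$, draw an independent Haar orthogonal $N\times N$ matrix $O$, and set
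$$\mathbf M=O\begin{bmatrix}V^\top\\ \mathbf X'\end{bmatrix},\qquad \omega=Oe_1 .$$
Let $\nu_0$ be the uniform distribution on the unit sphere of $\mathbb R^N$. For $z\in\mathbb R^N$, let $\nu_z(d\omega)\propto e^{\langle z,\omega\rangle}\nu_0(d\omega)$ be the von Mises–Fisher distribution. For $\tau>0$, define
$$A(\mathbf M,\tau)=\big\{\mathbf M\beta:\ |\beta|_0\le k,\ \tau\sqrt N\le\|\mathbf M\beta\|\le N/2\big\}.$$
A function $\varphi$ from the sphere to $[0,1]$ is called *$\tau$-adequate* if
$$\nu_0\varphi<\alpha'\qquad\text{and}\qquad\sup_{z\in A(\mathbf M,\tau)}\nu_z(1-\varphi)<\delta' .$$

Let $\widehat\tau$ be the smallest $\tau\in\{(1+\eta)^j:j\in\mathbb Z\}$ for which a $\tau$-adequate function exists. Large values qualify because $A(\mathbf M,\tau)$ is then empty. Small values do not, because $\alpha'+\delta'<1$. Hence $\widehat\tau$ is almost surely well defined.

Let $\widehat\varphi$ be the first $\widehat\tau$-adequate member of a fixed countable $L^1(\nu_0)$-dense family of $[0,1]$-valued functions. One exists because the inequalities are strict and the densities involved are uniformly bounded. Both $\widehat\tau$ and $\widehat\varphi$ are measurable functions of $\mathbf M$ alone. Our test is
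$$\widehat\Phi=\max\big\{\mathbf 1_{\widehat d>6\eta},\ \widehat\varphi(\omega)\big\}.$$

## 3. Discussion of the procedure and type I error

### 3.1. Comparison with a Gaussian model

In the *Gaussian model*, one observes $V\sim\mathcal N(\Sigma\beta,\Sigma)$ and an independent matrix $\mathbf X'$ with $m$ independent $\mathcal N(0,\Sigma)$ rows. We write $\mathbb E^G_\beta$ and $\mathbb P^G_\beta$ for expectation and probability in this model. Steps 1 and 2 reduce our problem to it.

**Proposition 3.1 (From regression to the Gaussian model).** *There is a numerical constant $C_0\ge1$ with the following property. Let $\eta\le10^{-5}$, and assume that $s\log(p)/n$ is smaller than a constant depending only on $\eta$. Let $\Psi(V,\mathbf X')$ be any test and put $\Phi=\max\{\mathbf 1_{\widehat d>6\eta},\Psi\}$. For every $\Sigma$:*

1. *Under $\mathcal H_0$, $\ \mathbb E\Phi\le\mathbb E_0^G\Psi+C_0\sqrt\eta$.*
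2. *If $d>26\eta$, then $\mathbb E[1-\Phi]\le C_0\sqrt\eta$.*
3. *If $0<d\le26\eta$, then $\mathbb E[1-\Phi]\le\sup_\beta\mathbb E^G_\beta[1-\Psi]+C_0\sqrt\eta$, where the supremum is over $k$-sparse $\beta$ with*
$$(1-C_0\eta)\sqrt n\,d\le\|\beta\|_\Sigma\le(1+C_0\eta)\sqrt n\,d .\tag{1}$$

The next result goes in the opposite direction, with the same scaling $\sqrt n$. This is why no constant factor is lost.

**Proposition 3.2 (From an oracle test to a Gaussian test).** *Suppose that a test has level $\alpha$ at $\Sigma$ and type II error at most $\delta$ on $\mathcal H_1(r)$. Then there is $\psi:\mathbb R^p\to[0,1]$ with $\mathbb E\psi(Z)\le\alpha$ and*
$$\mathbb E[1-\psi(\tau u+Z)]\le\delta+\frac{\tau+\tau^2}{\sqrt n}\qquad\text{for all }u\in T_\Sigma,\ \ \sqrt n\,r\le\tau\le\sqrt n .\tag{2}$$

In the definition of $\widehat\Phi$ we take
$$\eta=10^{-5}\wedge\Big(\frac{\alpha\varepsilon}{16C_0}\Big)^2 .\tag{3}$$

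### 3.2. Conditioning removes the covariance

**Lemma 3.3.** *In the Gaussian model, the conditional distribution of $\omega$ given $\mathbf M$ is $\nu_{\mathbf M\beta}$. If $\beta=0$, the rows of $\mathbf M$ are independent $\mathcal N(0,\Sigma)$ vectors. For every event $E$,*
$$\mathbb P^G_\beta(E)^2\le e^{\|\beta\|_\Sigma^2}\,\mathbb P^G_0(E).$$

*Proof.* Given $O$, the matrix $\mathbf M-\omega\beta^\top\Sigma$ has independent $\mathcal N(0,\Sigma)$ rows. Under $\mathbb P_0^G$, therefore, $\omega$ is uniform and independent of $\mathbf M$. The likelihood ratio of $\mathbb P^G_\beta$ to $\mathbb P_0^G$ is $\exp\{\langle\omega,\mathbf M\beta\rangle-\|\beta\|_\Sigma^2/2\}$, which gives the conditional distribution. The second moment of this ratio is $e^{\|\beta\|^2_\Sigma}$, and the last claim follows by Cauchy–Schwarz. ∎

In particular $\mathbb E_0^G\widehat\varphi(\omega)\le\alpha'$. Under the assumption of Proposition 3.1, the size of $\widehat\Phi$ is thus at most $\alpha'+C_0\sqrt\eta\le\alpha$ at every $\Sigma$.

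## 4. Power and adaptation to the covariance

In this section, $c$ and $C$ are positive constants that depend only on $\alpha,\delta,\varepsilon$ and, where it appears, $\gamma$. The same holds for constants hidden in $\lesssim$ and $\asymp$. We use two assumptions.

$$\mathbf{A.1}:\quad s\log p\le c\,n .\qquad\qquad\mathbf{A.2}:\quad k\le p^{1/2-\gamma}\ \text{ for a fixed }\gamma\in(0,1/2).$$

Taking $c$ small in A.1 forces $n$, and hence $p$, to be large. Assumption A.2 is used only for lower bounds, as in [9].

### 4.1. Power of $\widehat\Phi$

**Theorem 4.1 (Sharp adaptation).** *There is $c>0$ such that, under A.1, the test $\widehat\Phi$ has level $\alpha$ at every positive definite $\Sigma$ and satisfies the following.*

*(a) For every $\Sigma$ such that $r^*(\Sigma)^2\,k\log p\le c$,*
$$r_{\delta+\varepsilon}(\widehat\Phi,\Sigma)\le(1+\varepsilon)\,r^*(\Sigma).\tag{4}$$

*(b) For every $\Sigma$, $\ r_{\delta+\varepsilon}(\widehat\Phi,\Sigma)\le60\sqrt{k\log(p)/n}$.*

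*In particular, (4) holds for all positive definite $\Sigma$ when $3600\,(k\log p)^2\le cn$.*

The main difficulty is the following. An oracle test is powerful against each fixed alternative, on average over the design. Step 3 needs a test that is powerful, for the realized matrix $\mathbf M$, against all sparse alternatives at once, including those chosen after looking at $\mathbf M$. The next proposition obtains the second property from the first.

**Proposition 4.2 (Transfer to the realized design).** *Let $\alpha_1,\delta_1,\eta\in(0,1)$ with $\alpha_1+\delta_1<1$. There are $L\ge2$ and $c_1>0$, depending only on these three numbers, such that the following holds. Let $N\le p$ and $t>0$ satisfy*
$$t^2(t^2+k\log p)\le c_1N .\tag{5}$$
*Assume that some $\psi:\mathbb R^p\to[0,1]$ satisfies*
$$\mathbb E\psi(Z)\le\alpha_1,\qquad\mathbb E[1-\psi(\tau u+Z)]\le\delta_1\quad\text{for all }u\in T_\Sigma,\ \tau\in[t,Lt].$$
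*Let $\mathbf M$ have $N$ independent $\mathcal N(0,\Sigma)$ rows. With probability at least $1-e^{-c_1N/t^2}$, there is a function $\varphi$ from the sphere to $[0,1]$ such that*
$$\nu_0\varphi\le\alpha_1+2\eta,\qquad\sup_{z\in A(\mathbf M,t)}\nu_z(1-\varphi)\le\delta_1+3\eta .$$

**Remark 4.1.** The function $\varphi$ built in the proof depends on $\Sigma$. Only its existence matters, because adequacy can be checked from $\mathbf M$ alone.

### 4.2. Lower bound

**Theorem 4.3 (Failure of adaptation).** *There are $c,C>0$ such that, under A.1 and A.2, there is a finite family $\mathcal F$ of covariances with the following properties. Each member is $I_p$ plus a positive semidefinite matrix of rank at most $k$.*

*(a) Every $\Sigma\in\mathcal F$ satisfies*
$$r^*(\Sigma)^2\le C\Big(\frac1{k\log p}+\frac{\sqrt k+\mathbf 1_{k\ge2}\log p}{n}\Big).$$

*(b) Let $\Phi$ have level $\alpha$ at every $\Sigma\in\mathcal F$. Then, for some $\Sigma\in\mathcal F$, its power is at most $\alpha+p^{-\gamma/2}$ at some alternative with*
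$$d^2\ge\frac{\gamma}{7}\,\frac{k\log p}{n}.$$

**Remark 4.2.** The mechanism is simplest for $k=1$. Suppose that all covariates but one load on a common factor, with loading $a$. An oracle tests the factor and the exceptional covariate, and has squared radius of order $1/(na^2)$. If $na^2$ is a small multiple of $\log p$, the exceptional covariate cannot be located from the data. A test that does not know $\Sigma$ must then search all $p$ covariates.

### 4.3. The price of not knowing the covariance

For $r>0$, let $\mathcal C(r)=\{\Sigma:r^*(\Sigma)\le r\}$ and define
$$R(r)=\inf_\Phi\sup_{\Sigma\in\mathcal C(r)}r_{\delta+\varepsilon}(\Phi,\Sigma),$$
where the infimum is over tests of level $\alpha$ at every $\Sigma\in\mathcal C(r)$.

**Corollary 4.4.** *Assume A.1, A.2 and $\log p\le n^{1/4}$. Then $r^*(\Sigma)^2\gtrsim\sqrt k/n$ for every $\Sigma$, and the following hold.*

*(a) For $r^2\ge C\sqrt k/n$,*
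$$R(r)\le(1+\varepsilon)r\quad\text{if }r^2k\log p\le c,\qquad\qquad R(r)^2\asymp\frac{k\log p}{n}\quad\text{if }r^2k\log p\ge C .$$

*(b) With the infimum taken over tests of level $\alpha$ at every $\Sigma$,*
$$\inf_\Phi\ \sup_\Sigma\ \frac{r_{\delta+\varepsilon}(\Phi,\Sigma)^2}{r^*(\Sigma)^2}\ \asymp\ 1\vee\Big(\frac{(k\log p)^2}{n}\wedge\sqrt k\,\log p\Big).$$

**Remark 4.3.** Take $k\asymp n^{3/5}$ and $p=n^2$. As $r^2$ grows by a constant factor around $1/(k\log p)$, the quantity $R(r)^2$ jumps by a factor of order at least $n^{1/5}\log^2n$. There is no intermediate regime in which part of the gain survives.

## 5. Discussion

**Origin of the threshold.** Informally, $n$ design rows determine the correlations of all sparse directions with a given direction up to an error $\sqrt{k\log(p)/n}$. A signal at the oracle radius has size $\sqrt n\,r^*$ in units of the noise. The error therefore displaces it by $r^*\sqrt{k\log p}$ noise units. Theorem 4.1 shows that a displacement much smaller than one unit is harmless for every covariance. Theorem 4.3 shows that a displacement of a few units can remove the whole gain.

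**Design hypotheses.** We assume Gaussian designs with a common covariance, and equal sample sizes. For $k\ge2$, the covariances of Theorem 4.3 are very ill-conditioned. The theorem does not exclude adaptation beyond the threshold over more restricted classes.

**Computation and sparsity.** The test $\widehat\Phi$ establishes a statistical limit, and we make no claim that it can be computed efficiently. It takes $k$ and $s$ as inputs. Sharp adaptation to $k$ and $\Sigma$ simultaneously is not addressed here.

## 6. Proofs

Two technical lemmas are proved in Section 6.7. We freely use standard tail bounds for Gaussian and $\chi^2$ variables. We also use the following fact [11]. With probability at least $1-2e^{-y^2/2}$, the singular values of an $N\times q$ standard Gaussian matrix, $q\le N$, lie within $\sqrt q+y$ of $\sqrt N$.

### 6.1. Proof of Proposition 3.1

Write $\bar\sigma^2=\sigma_1^2+\sigma_2^2$. In this proof, $O(\cdot)$ hides only numerical constants.

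**Pilot blocks.** Consider one pilot block, with design $\mathbf X$ and noise $\boldsymbol\epsilon$. By the singular value bound and a union bound over supports, with probability at least $1-\eta/4$,
$$\tfrac12\sqrt m\,\|v\|_\Sigma\le\|\mathbf Xv\|\le2\sqrt m\,\|v\|_\Sigma\qquad\text{whenever }|v|_0\le2s .$$
Let $\Pi_S$ be the projection onto the span of the columns indexed by $S$. The definition of least squares gives
$$\|\mathbf X(\widehat\beta^{(i)}-\beta^{(i)})\|\le2\max_{|S|\le2s}\|\Pi_S\boldsymbol\epsilon\| .$$
With probability at least $1-\eta/4$, the right side is $O(\sigma_i\sqrt{s\log p})$ and $\|\boldsymbol\epsilon\|/(\sigma_i\sqrt m)\in[3/4,5/4]$. Hence, with probability at least $1-\eta$,
$$\|\widehat\beta^{(i)}-\beta^{(i)}\|_\Sigma\le\eta\sigma_i,\qquad\sigma_i/2\le\widehat\sigma_i\le2\sigma_i\qquad(i=1,2),$$
and therefore
$$(d-\sqrt2\,\eta)/4\le\widehat d\le4(d+\sqrt2\,\eta).$$
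On this event, Step 1 does not reject if $d=0$, and it rejects if $d>26\eta$. This proves claim 2.

**Main blocks.** Let $d\le26\eta$, and condition on pilot blocks in the event above. Put
$$b_i=\Sigma^{1/2}(\beta^{(i)}-\widehat\beta^{(1)}),\qquad v_i=\sigma_i^2+\|b_i\|^2,\qquad Q_i=\|\mathbf R^{(i)}\|^2/v_i\sim\chi^2_{n'} .$$
Then $\|b_1\|\le\eta\bar\sigma$ and $\|b_2\|\le27\eta\bar\sigma$.

Given its residual $R$, a whitened design row of sample $i$ has distribution $\mathcal N(Rb_i/v_i,\ I-b_ib_i^\top/v_i)$. Given all the residuals, it follows that $\Sigma^{-1/2}V\sim\mathcal N(\mu,I-B)$, where
$$\mu=\frac{Q_2}{D}\,\Sigma^{1/2}\Delta+\frac{Q_1-Q_2}{D}\,b_1,\qquad B=\frac{Q_1b_1b_1^\top+Q_2b_2b_2^\top}{D^2}.$$

By Chebyshev's inequality, $|Q_i-n'|\le\sqrt{n'/\eta}$ for both $i$ with probability at least $1-4\eta$. Since $n$ is large, we then have
$$Q_i=n(1+O(\eta)),\qquad D^2=Q_1v_1+Q_2v_2=n\bar\sigma^2(1+O(\eta)).$$
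So the $k$-sparse vector $\beta=Q_2\Delta/D$ satisfies (1). The second term of $\mu$ has norm $O(\sqrt\eta)$, and $\operatorname{tr}B=O(\eta^2)$.

By Pinsker's inequality, the conditional distribution of $V$ is within $O(\sqrt\eta)$ of $\mathcal N(\Sigma\beta,\Sigma)$ in total variation. Since $\mathbf X'$ is independent of the other blocks, claims 1 and 3 follow. ∎

### 6.2. Proof of Proposition 3.2

From $W\sim\mathcal N(\tau u,I_p)$ we simulate a data set. Draw $\mathbf Y\sim\mathcal N(0,I_{2n})$ and a standard Gaussian $2n\times p$ matrix $\mathbf Z$. With $y=\mathbf Y/\|\mathbf Y\|$, set
$$\mathbf G=yW^\top+(I-yy^\top)\mathbf Z,\qquad\mathbf X=\mathbf G\Sigma^{1/2}.$$
Split the rows into two samples, change the sign of the responses in the second, and apply the given test. Let $\psi(W)$ be the resulting rejection probability.

If $\tau=0$, the data follow the null distribution with $\beta^{(i)}=0$ and $\sigma_i=1$. So $\mathbb E\psi(Z)\le\alpha$.

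Now let $\sqrt n\,r\le\tau\le\sqrt n$ and $\rho^2=\tau^2/(2n)\le1/2$. Compare the simulated data with the alternative
$$\beta^{(1)}=-\beta^{(2)}=\rho\,\Sigma^{-1/2}u,\qquad\sigma_1^2=\sigma_2^2=1-\rho^2 ,$$
for which $d^2\ge2\rho^2\ge r^2$. Undo the sign change. In both models $\mathbf Y\sim\mathcal N(0,I_{2n})$, and $\mathbf G(I-uu^\top)$ has the same distribution and is independent of $(\mathbf Y,\mathbf Gu)$.

Given $\mathbf Y$, the vector $\mathbf Gu$ is $\mathcal N(\rho\mathbf Y,(1-\rho^2)I)$ under the alternative and $\mathcal N(\tau y,I)$ in the simulation. The Kullback–Leibler divergence of the first model from the second is
$$\frac{\rho^2}2\,\mathbb E\big(\|\mathbf Y\|-\sqrt{2n}\big)^2+n\big[-\rho^2-\log(1-\rho^2)\big]\le\rho^2+n\rho^4 .$$
Pinsker's inequality gives (2). ∎

### 6.3. Proof of Proposition 4.2

Here $c'$ and $C'$ denote positive constants that depend only on $(\alpha_1,\delta_1,\eta)$ and may change from line to line. Put $\kappa=(1-\alpha_1-\delta_1)/2$. Since
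$$2\kappa\le\mathrm{TV}\big(\mathcal N(tu,I),\mathcal N(0,I)\big)\le t/2,$$
we have $t\ge4\kappa$. By (5), taking $c_1$ small therefore makes $N$ large and ensures $k\le N/16$.

**Step 1: amplification.** We first modify $\psi$ so that its type II error decays like $e^{-c'\tau^2/t^2}$ for large signals.

Let $J=4^j$. From one vector with distribution $\mathcal N(\mu,I)$ we can produce $J$ independent vectors with distribution $\mathcal N(2^{-j}\mu,I)$. To do so, append $J-1$ standard Gaussian vectors and apply an orthogonal $J\times J$ matrix whose first column has all entries equal to $2^{-j}$. Reject if the average of $\psi$ over these $J$ vectors exceeds $\alpha_1+\kappa$. By Hoeffding's inequality, the error probability is at most $e^{-2\kappa^24^j}$, both for $\mu=0$ and for $\mu=\tau u$ with $u\in T_\Sigma$ and $\tau\in[2^jt,2^{j+1}t]$.

Let $\psi_j(w)$ be the rejection probability of this procedure applied to $(w+Z')/\sqrt2$, where $Z'$ is a fresh standard Gaussian vector. Choose $j_0$ such that $\sum_{j\ge j_0}e^{-2\kappa^24^j}\le\eta$, and set
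$$\psi^+=\psi\vee\sup_{j\ge j_0}\psi_j .$$
Then $\mathbb E\psi^+(Z)\le\alpha_1+\eta$.

Let $Z_\perp$ be standard Gaussian on $u^\perp$. The density of $(xu+Z_\perp+Z')/\sqrt2$ is at most $\sqrt2$ times that of $\mathcal N(xu/\sqrt2,I)$. Choosing $j$ with $x/\sqrt2\in[2^jt,2^{j+1}t]$, we get
$$\mathbb E[1-\psi^+(xu+Z_\perp)]\le\sqrt2\,\exp\Big(-\frac{\kappa^2x^2}{4t^2}\Big)\qquad\text{for }u\in T_\Sigma,\ x\ge2^{j_0+1}t.\tag{6}$$

**Step 2: the candidate and its size.** The matrix $G=\mathbf M\Sigma^{-1/2}$ is standard Gaussian. Define
$$\varphi(\omega)=\psi^+(G^\top\omega).$$
Apply Lemma 6.1 with $\nu=\nu_0$ and $\lambda=1/N$. It gives $\nu_0\varphi\le\alpha_1+2\eta$ outside an event of probability $e^{-2\eta^2N}\le e^{-c'N/t^2}$.

**Step 3: one alternative.** Fix $u\in T_\Sigma$ and $\tau\in[t,\sqrt N/2]$. Put
$$g=Gu,\qquad\zeta=\|g\|/\sqrt N,\qquad z(u,\tau)=\tau\sqrt N\,g/\|g\| .$$
We claim that, for a suitable $L$,
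$$\mathbb P\big[\nu_{z(u,\tau)}(1-\varphi)>\delta_1+2\eta\big]\le3e^{-c'N/t^2}.\tag{7}$$

Condition on $g$, which fixes $z=z(u,\tau)$. The matrix $G_\perp=G(I-uu^\top)$ is independent of $g$, and
$$G^\top\omega=\langle g,\omega\rangle u+G_\perp^\top\omega .$$
Apply Lemma 6.1 on $u^\perp$, with $\nu=\nu_z$ and $f(\omega,y)=1-\psi^+(\langle g,\omega\rangle u+y)$. By Lemma 6.2(i) we may take
$$\lambda=2(1+\tau^2)/N\le C'\tau^2/N .$$
With $x$ the variable of Lemma 6.2, the mean appearing in Lemma 6.1 is
$$\bar f=\mathbb E[1-\psi^+(\zeta xu+Z_\perp)].$$

*Case $\tau>Lt$.* Outside an event of probability $e^{-c'N}$ we have $\zeta\ge1/2$. Take $L\ge12\cdot2^{j_0+1}$. By Lemma 6.2(ii), (6) and $t\ge4\kappa$,
$$\bar f\le e^{-\tau^2/144}+\sqrt2\exp\Big(-\frac{\kappa^2\tau^2}{576\,t^2}\Big)\le3\exp\Big(-\frac{\kappa^2\tau^2}{576\,t^2}\Big).$$
Fix $L$ so large that this implies $\bar f\le\eta$ and
$$\mathrm{kl}(\eta,\bar f)\ge\eta\log(1/\bar f)-\log2\ge c'\tau^2/t^2 .$$
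Then $\nu_z(1-\varphi)\ge\eta$ has conditional probability at most $e^{-c'N/t^2}$. The factor $\tau^2$ gained in Step 1 has cancelled the factor $\tau^2$ in $\lambda$.

*Case $\tau\le Lt$.* Now $1+\tau\le C't$, and $(1+\tau)^4/N$ is small by (5). Let $c_2$ be the constant of Lemma 6.2(iii). Outside an event of probability $2e^{-c'N/t^2}$, we have $|\zeta-1|(1+\tau)\le c_2$. The distribution of $\zeta x$ is then within $\eta$ of $\mathcal N(\tau,1)$. Since $\psi^+\ge\psi$, it follows that $\bar f\le\delta_1+\eta$. By Lemma 6.1, the event $\nu_z(1-\varphi)>\delta_1+2\eta$ has conditional probability at most $e^{-2\eta^2/\lambda}\le e^{-c'N/t^2}$.

This proves (7).

**Step 4: all alternatives.** Outside an event of probability $2p^ke^{-N/32}$, we have $\sqrt N\|v\|/2\le\|Gv\|\le2\sqrt N\|v\|$ on each of the subspaces that make up $T_\Sigma$. For unit vectors $u,u'$ in the same subspace, this gives
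$$\Big\|\frac{Gu}{\|Gu\|}-\frac{Gu'}{\|Gu'\|}\Big\|\le8\|u-u'\| .$$

Take an $\eta/(8N)$-net of each of these unit spheres, and an $\eta/\sqrt N$-net of $[t,\sqrt N/2]$. Because $N\le p$, there are at most $e^{C'k\log p}$ net pairs $(u',\tau')$. Every $z\in A(\mathbf M,t)$ has the form $z(u,\tau)$, and so lies within $2\eta$ of some $z'=z(u',\tau')$.

The Hessian of $z\mapsto\log\int e^{\langle z,\omega\rangle}d\nu_0$ is the covariance matrix of a unit vector, so it is bounded by $I$. Thus $\mathrm{KL}(\nu_z,\nu_{z'})\le\|z-z'\|^2/2$, and $\mathrm{TV}(\nu_z,\nu_{z'})\le\eta$ by Pinsker's inequality.

A union bound of (7) over the net now gives both conclusions, outside an event of probability at most $\exp(C'k\log p-c'N/t^2)$. By (5), this is at most $e^{-c_1N/t^2}$ when $c_1$ is small enough. ∎

### 6.4. Proof of Theorem 4.1

The level was established in Section 3.2. Write $K=\sqrt{k\log p}$.

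**A deterministic bound on $\widehat\tau$.** Let $\Pi_S$ be the projection onto the span of the columns of $\mathbf M$ indexed by $S$. Consider the indicator of
$$\Big\{\omega:\ \max_{|S|=k}\|\Pi_S\omega\|\ge6K/\sqrt N\Big\}.$$
Writing $\omega=Z/\|Z\|$, we see that its $\nu_0$-probability is at most
$$p^k\max_S\mathbb P(\|\Pi_SZ\|\ge3K)+\mathbb P(\|Z\|\le\sqrt N/2)\le p^{-k}+\mathbb P(\|Z\|\le\sqrt N/2)<\alpha'.$$
By Lemma 6.2(ii), its type II error on $A(\mathbf M,36K)$ is at most $e^{-9K^2}<\delta'$. It is therefore $36K$-adequate, and
$$\widehat\tau\le40K.\tag{8}$$

**Power in the Gaussian model.** Let $\beta$ be $k$-sparse, with $\tau:=\|\beta\|_\Sigma\le\sqrt N/4$. The variable $\|\mathbf M\beta\|^2/\tau^2$ is non-central $\chi^2_N$ with non-centrality parameter $\tau^2$. Hence, with probability at least $1-\eta$,
$$(1-\eta)\tau\sqrt N\le\|\mathbf M\beta\|\le2\tau\sqrt N\le N/2 .$$
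If in addition $\widehat\tau\le(1-\eta)\tau$, then $\mathbf M\beta\in A(\mathbf M,\widehat\tau)$. Lemma 3.3 therefore gives
$$\mathbb E_\beta^G[1-\widehat\varphi(\omega)]\le\delta'+\eta+\mathbb P^G_\beta\big[\widehat\tau>(1-\eta)\tau\big].\tag{9}$$

By Proposition 3.1, we only need to consider $d\le26\eta$ and $\beta$ satisfying (1). For these, $\tau\le28\eta\sqrt n\le\sqrt N/4$, so (9) applies. By (3), $\delta'+2\eta+C_0\sqrt\eta\le\delta+\varepsilon$. It thus suffices to show that the last probability in (9) is at most $\eta$.

**Proof of (b).** If $d\ge60K/\sqrt n$, then $\tau\ge50K$, and that probability is zero by (8).

**Proof of (a).** By (b) we may assume $r^*(\Sigma)<60K/\sqrt n$. Take $r>r^*(\Sigma)$ so close to $r^*(\Sigma)$ that $t=\sqrt n\,r$ satisfies
$$t\le60K,\qquad t^2K^2\le2cn .$$
In particular $t^2\le2cn$ and $t^4\le7200\,cn$.

Let $L$ and $c_1$ be given by Proposition 4.2 for $\alpha_1=\alpha$ and $\delta_1=\delta+\eta$. If $c$ is small enough, then (5) holds, and the error term in (2) is at most $\eta$ on $[t,Lt]$. Proposition 3.2 then supplies the function $\psi$ required by Proposition 4.2.

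If $\varphi$ is as in the conclusion of that proposition, then $(1-\varepsilon/4)\varphi$ is $t$-adequate, because $\eta<\alpha\varepsilon/16$. Hence
$$\mathbb P_0^G[\widehat\tau>(1+\eta)t]\le e^{-c_1N/t^2}.$$

Now let $d\ge(1+\varepsilon)r$. By (1) and (3), $\tau\ge(1+3\eta)t$, so $(1-\eta)\tau\ge(1+\eta)t$. If $\tau\ge50K$, we conclude by (8). Otherwise Lemma 3.3 gives
$$\mathbb P^G_\beta[\widehat\tau>(1-\eta)\tau]\le\exp\Big(\frac{\tau^2}{2}-\frac{c_1N}{2t^2}\Big)\le\exp\Big(1250K^2-\frac{c_1\eta}{4c}K^2\Big)\le\eta$$
for $c$ small enough. Letting $r$ decrease to $r^*(\Sigma)$ proves (4).

Finally, suppose $3600K^4\le cn$. A covariance not covered by (a) then has $r^*(\Sigma)>60K/\sqrt n$, and (4) follows from (b). ∎

### 6.5. Proof of Theorem 4.3

For $k\ge2$, the example of Remark 4.2 fails, because a signed sum of covariates can cancel the common factor. We add $k-1$ strong factors. They are arranged so that a $k$-sparse combination that avoids them is either nearly constant on its support or nearly $2$-sparse.

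**Step 1: the strong factors.** Partition $\{1,\dots,p\}$ into $k$ groups, each of size at least $\lfloor p/k\rfloor$. Let $h(j)\in\{1,\dots,k\}$ be the group of $j$. A *transversal* is a set containing exactly one index from each group. For small $\xi>0$, define
$$y_j=h(j)+\xi^{2^j},\qquad w_h=\prod_{h'\ne h}\frac1{h-h'},\qquad\ell_j=w_{h(j)}\,(1,y_j,\dots,y_j^{k-2})\in\mathbb R^{k-1}.$$
For $k=1$ the vectors $\ell_j$ are absent.

Let $|S|=k$. The Vandermonde map $\beta\mapsto\sum_{j\in S}\beta_j\ell_j$ on $\mathbb R^S$ has rank $k-1$. By the divided difference formula, its kernel is spanned by the vector with entries
$$\Big[w_{h(j)}\prod_{i\in S\setminus\{j\}}(y_j-y_i)\Big]^{-1},\qquad j\in S.\tag{10}$$
Let $\chi^S$ be this vector divided by its norm. If $S$ is a transversal, the entries (10) tend to $1$ as $\xi\to0$, so $\chi^S\to k^{-1/2}\mathbf 1_S$.

Suppose that $S$ is not a transversal. As $\xi\to0$, entry $j$ of (10) has exact order $\xi^{-E_j}$, where
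$$E_j=\sum_{i\in S\setminus\{j\}:\ h(i)=h(j)}2^{\,i\wedge j}.$$
Consider a group that meets $S$ in $i_1<\dots<i_l$, with $l\ge2$. Within this group, $E_j$ is maximal exactly at $i_{l-1}$ and $i_l$, where it equals $2^{i_1}+\dots+2^{i_{l-1}}$. These maxima differ between groups, by uniqueness of binary expansions. So all but two entries of $\chi^S$ tend to zero.

Fix $\xi$ so small that:

- for every transversal $S$, $\ \|\chi^S-k^{-1/2}\mathbf 1_S\|\le1/20$ and $(\chi^S_j)^2\le2/k$ for all $j$;
- every other $\chi^S$ is within $1/20$ of a $2$-sparse unit vector.

Then fix $\Lambda$ so large that the following holds for every $S$ of size $k$. If $\beta\in\mathbb R^S$, $\|\beta\|\ge1/2$ and $\|\sum_j\beta_j\ell_j\|\le1/\Lambda$, then $\beta/\|\beta\|$ is within $1/20$ of $\pm\chi^S$.

**Step 2: the family.** Let $a^2=\gamma\log(p)/(14n)$. By A.1, $7ka^2\le1/2$. For $H$ a transversal or $H=\emptyset$, let $\Sigma_H$ be the covariance of
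$$X_j=\Lambda\langle\ell_j,F\rangle+U_j,\qquad U_j=a\,\mathbf 1_{j\notin H}\,Z_0+Z_j,$$
where $F\in\mathbb R^{k-1}$ and $Z_0,\dots,Z_p$ are independent standard Gaussians. These matrices form $\mathcal F$.

**Step 3: proof of (a).** Write $\Sigma_H=B^\top B$, where
$$B\beta=\Big(\Lambda\sum_j\beta_j\ell_j,\ \ a\sum_{j\notin H}\beta_j,\ \ \beta\Big)\in\mathbb R^{k-1}\times\mathbb R\times\mathbb R^p .$$
In the Gaussian model, an oracle can form
$$W=B\Sigma_H^{-1}V+(I-B\Sigma_H^{-1}B^\top)Z\sim\mathcal N(B\beta,I).$$
Write the mean of $W$ as $\tau Bb$, where $\tau=\|\beta\|_{\Sigma_H}$, $\|Bb\|=1$, and $b$ is supported in a set $S$ of size $k$.

If the first block of $Bb$ has squared norm at least $1/2$, a $\chi^2$ test on that block of $W$ succeeds as soon as $\tau^2\gtrsim\sqrt k$.

Otherwise $\|b\|\ge1/2$, because the second block is at most $a\sqrt k\,\|b\|\le\|b\|$ in absolute value. Also $\|\sum_jb_j\ell_j\|\le1/\Lambda$. So $b/\|b\|$ is within $1/20$ of $\pm\chi^S$, and one of three cases occurs.

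- *$S$ is not a transversal*, which requires $k\ge2$. Then $\max_j|b_j|\ge1/4$. The test based on the largest absolute coordinate of the third block succeeds when $\tau^2\gtrsim\log p$.
- *$S$ is a transversal and $|S\cap H|\ge k/2$.* Then $|\langle b,k^{-1/2}\mathbf 1_H\rangle|\ge1/5$. A two-sided test in this known direction succeeds when $\tau^2\gtrsim1$.
- *$S$ is a transversal and $|S\setminus H|\ge k/2$.* Then the second block of $Bb$ is at least $a\sqrt k/5$ in absolute value. A two-sided test on that coordinate succeeds when $\tau^2\gtrsim1/(ka^2)\asymp n/(k\log p)$.

Run these four tests, each with level $\alpha/8$ and type II error $\delta/2$, and reject if any of them does. Proposition 3.1, applied with a constant $\eta$ such that $C_0\sqrt\eta\le(\alpha\wedge\delta)/2$, gives (a).

**Step 4: proof of (b).** Put $\rho^2=ka^2$. Let $P_0$ be the null distribution with covariance $\Sigma_\emptyset$, $\beta^{(i)}=0$ and $\sigma_i=1$. For a transversal $H$, let $P_H$ have covariance $\Sigma_H$ and
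$$\beta^{(1)}=-\beta^{(2)}=\rho\chi^H,\qquad\sigma_1^2=\sigma_2^2=1-\rho^2 .$$
Under $P_H$ we have $X\beta^{(1)}=\rho\sum_j\chi_j^HZ_j$. Hence $d^2\ge2\rho^2=\gamma k\log(p)/(7n)$.

Change the sign of the responses in the second sample, so that there are $2n$ independent and identically distributed observations. Reveal $(F,Z_0,U,Y)$ for each of them, which can only help the test. The vector $F$ is independent of the rest and has a fixed distribution, so it can be ignored.

Put $\widetilde U_j=U_j-aZ_0$. Under $P_0$, the vector $(Z_0,Y,\widetilde U)$ is standard Gaussian. Under $P_H$, we have $\widetilde U_j=Z_j-aZ_0\mathbf 1_{j\in H}$. The likelihood ratio $L_H$ of one observation therefore depends only on $(Z_0,Y,\widetilde U_H)$.

Let $H'$ be another transversal and $J=H\cap H'$. Under $P_0$, the ratios $L_H$ and $L_{H'}$ are conditionally independent given $(Z_0,Y,\widetilde U_J)$. Thus
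$$\mathbb E_0[L_HL_{H'}]=\mathbb E_0[L_{H,J}L_{H',J}],$$
where $L_{H,J}$ is the likelihood ratio of $(Z_0,Y,\widetilde U_J)$. Under $P_H$, this vector is centered Gaussian with covariance $I+\Gamma$, and the Frobenius norm of $\Gamma$ satisfies
$$\|\Gamma\|_F^2=2a^2|J|+a^4|J|^2+2\rho^2\sum_{j\in J}(\chi_j^H)^2\le7a^2|J|\le\tfrac12 .$$
Therefore
$$\mathbb E_0L_{H,J}^2=\det(I-\Gamma^2)^{-1/2}\le e^{7a^2|J|}.$$
The same bound holds for $H'$. By Cauchy–Schwarz, $(\mathbb E_0[L_HL_{H'}])^{2n}\le p^{\gamma|J|}$.

Let $\bar P$ be the average of the $P_H$ over all transversals. For two independent uniform transversals, the coincidences in different groups are independent. By A.2,
$$1+\chi^2(\bar P,P_0)\le\Big(1+\frac{p^\gamma}{\lfloor p/k\rfloor}\Big)^k\le\exp(2k^2p^{\gamma-1})\le\exp(2p^{-\gamma}).$$
Since $p$ is large, $\mathrm{TV}(\bar P,P_0)\le\frac12\sqrt{\chi^2(\bar P,P_0)}\le p^{-\gamma/2}$. A test of level $\alpha$ at $\Sigma_\emptyset$ therefore has power at most $\alpha+p^{-\gamma/2}$ under some $P_H$. ∎

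### 6.6. Proof of Corollary 4.4

We use the classical lower bound for a subspace [4]. There is $c_3>0$, depending only on $\alpha$ and $\delta'$, such that no level-$\alpha$ test of $\mu=0$ in $\mathcal N(\mu,I)$ has type II error at most $\delta'$ on the whole sphere of radius $c_3k^{1/4}$ of a $k$-dimensional subspace. At $\tau=c_3k^{1/4}$, the error term in (2) is at most $\varepsilon/2$ by A.1. Proposition 3.2 thus gives $r^*(\Sigma)^2\ge c_3^2\sqrt k/n$ for every $\Sigma$.

Next, $\log p\le n^{1/4}$ implies $\log p\le\sqrt k\vee\frac{n}{k\log p}$. Indeed, if $k<\log^2p$, then $n/(k\log p)\ge n/\log^3p\ge\log p$. So Theorem 4.3(a) becomes
$$r^*(\Sigma)^2\lesssim\frac1{k\log p}\vee\frac{\sqrt k}n\qquad\text{for }\Sigma\in\mathcal F.\tag{11}$$

(a) The upper bounds are those of Theorem 4.1. In the second regime, (11) gives $\mathcal F\subset\mathcal C(r)$. The lower bound then follows from Theorem 4.3(b), because $\alpha+p^{-\gamma/2}<1-\delta-\varepsilon$ for large $p$.

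(b) Consider $\widehat\Phi$. If $r^*(\Sigma)^2k\log p\le c$, the ratio is at most $4$. Otherwise $r^*(\Sigma)^2\gtrsim\frac{1}{k\log p}\vee\frac{\sqrt k}{n}$, and Theorem 4.1(b) gives the upper bound.

Conversely, any test under consideration has squared radius $\gtrsim k\log(p)/n$ at some $\Sigma\in\mathcal F$. This $\Sigma$ satisfies (11). It also satisfies $r^*(\Sigma)^2\lesssim k\log(p)/n$, by Theorem 4.1(b) with $(\delta/2,\delta/2)$ in place of $(\delta,\varepsilon)$. These two bounds on $r^*(\Sigma)$ give the lower bound. ∎

### 6.7. Technical lemmas

Let $\mathrm{kl}(x,y)$ be the Kullback–Leibler divergence between Bernoulli distributions with parameters $x$ and $y$. Recall that $\mathrm{kl}(x,y)\ge2(x-y)^2$.

**Lemma 6.1.** *Let $\mathbf Z$ be an $N\times q$ standard Gaussian matrix. Let $\nu$ be a probability measure on the unit sphere of $\mathbb R^N$ with $\int\omega\omega^\top d\nu\preceq\lambda I$. Let $f(\omega,y)\in[0,1]$ be measurable, and put $\bar f=\int\mathbb Ef(\omega,Z)\,d\nu(\omega)$. Then, for $\bar f\le x\le1$,*
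$$\mathbb P\Big[\int f(\omega,\mathbf Z^\top\omega)\,d\nu(\omega)\ge x\Big]\le\exp\{-\mathrm{kl}(x,\bar f)/\lambda\}.$$

*Proof.* We use the Gaussian Brascamp–Lieb inequality in the following form [10, Theorem 1]. Let $W_1,\dots,W_J$ be jointly Gaussian vectors, each standard, whose joint covariance matrix is at most $b$ times the identity. Then, for non-negative measurable functions $f_i$,
$$\mathbb E\prod_if_i(W_i)\le\prod_i\big(\mathbb Ef_i(W_i)^b\big)^{1/b}.$$

Draw $\omega_1,\omega_2,\dots$ independently from $\nu$, and condition on them. Let $\lambda_J$ be the maximum of $\lambda$ and the largest eigenvalue of $J^{-1}\sum_{i\le J}\omega_i\omega_i^\top$. Then $\lambda_J\to\lambda$ almost surely. The vectors $W_i=\mathbf Z^\top\omega_i$ have joint covariance $(\langle\omega_i,\omega_j\rangle)_{i,j}\otimes I_q$, so they satisfy the assumption with $b=J\lambda_J$.

For $\theta\ge0$, take $f_i=\exp\{\theta f(\omega_i,\cdot)/b\}$ and let $J\to\infty$. The law of large numbers and bounded convergence give
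$$\log\mathbb E\exp\Big\{\frac\theta\lambda\int f(\omega,\mathbf Z^\top\omega)\,d\nu\Big\}\le\frac1\lambda\int\log\mathbb Ee^{\theta f(\omega,Z)}\,d\nu\le\frac1\lambda\log\big(1+(e^\theta-1)\bar f\big).$$
The last step uses $e^{\theta f}\le1+(e^\theta-1)f$ and Jensen's inequality. Markov's inequality, optimized over $\theta$, concludes the proof. ∎

**Lemma 6.2.** *Let $N\ge12$ and $\|z\|=\tau\sqrt N$, with $0<\tau\le\sqrt N/2$. Let $\omega\sim\nu_z$ and $x=\sqrt N\langle\omega,z\rangle/\|z\|$.*

*(i) $\mathbb E\,\omega\omega^\top\preceq2N^{-1}(1+\tau^2)I$.*

*(ii) $\mathbb P(x\le\tau/6)\le e^{-\tau^2/144}$.*

*(iii) For every $\eta>0$ there is $c_2>0$, depending only on $\eta$, with the following property. If $(1+\tau)^4\le c_2N$ and $|\zeta-1|(1+\tau)\le c_2$, then the distribution of $\zeta x$ is within $\eta$ of $\mathcal N(\tau,1)$ in total variation.*

*Proof.* The density of $x$ on $(-\sqrt N,\sqrt N)$ is proportional to $e^{\tau x}(1-x^2/N)^{(N-3)/2}$. The second derivative of its logarithm is at most $-(N-3)/N\le-1/2$. The standard bounds for strongly log-concave distributions [20] give
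$$\operatorname{Var}x\le2,\qquad\mathbb P(x\le\mathbb Ex-y)\le e^{-y^2/4}\quad(y\ge0).$$
Integrating the derivative of $e^{\tau x}(1-x^2/N)^{(N-1)/2}$ gives
$$\mathbb Ex=\frac{N}{N-1}\,\tau\Big(1-\frac{\mathbb Ex^2}{N}\Big).$$
Hence $\mathbb Ex^2\le2+2\tau^2$. By symmetry, $\mathbb E\,\omega\omega^\top$ has eigenvalue $\mathbb Ex^2/N$ along $z$ and eigenvalues at most $1/(N-1)$ on $z^\perp$. This proves (i).

We also have $\mathbb Ex^2\le2N/3$, so $\mathbb Ex\ge\tau/3$. The tail bound with $y=\tau/6$ proves (ii).

For (iii), the density of $x$ relative to $\mathcal N(\tau,1)$ is proportional to
$$e^{x^2/2}(1-x^2/N)_+^{(N-3)/2}.$$
This function is bounded by $e^{3/2}$, and its logarithm is $O((x^2+x^4)/N)$ for $x^2\le N/2$. It therefore tends to $1$ in $L^1(\mathcal N(\tau,1))$ as $(1+\tau)^4/N\to0$. So the distribution of $\zeta x$ is close to $\mathcal N(\zeta\tau,\zeta^2)$ in total variation. The latter is close to $\mathcal N(\tau,1)$ when $|\zeta-1|(1+\tau)$ is small. ∎
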